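\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cG}{{\cal G}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\title{The worst-case rate of inertial ADMM schemes with arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We ask whether inertia can improve the worst-case rate of the ADMM on general convex problems when the penalty parameter is fixed. We consider all schemes whose $k$-th state is the starting point minus a linear combination of earlier ADMM residuals. A number $B\geq0$, the \emph{reversal}, measures how far the coefficients are from being nonnegative and nondecreasing in $k$. The inertial ADMM of Bo\c{t} and Csetnek has $B=0$, as do its multi-step versions with nonnegative parameters. We prove that the smallest residual which a scheme of reversal at most $B$ can guarantee among its first $N$ iterates has the exact order
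$$\big(N(1+\min\{B,N\})\big)^{-1/2}.$$
Thus inertia of this kind, whatever its memory, does not improve on the order $N^{-1/2}$ of the classical method, and the accelerated order $1/N$ requires a reversal proportional to $N$. For given $N$ and $B$, the lower bound holds on one explicit linear feasibility problem, even if the coefficients are chosen with full knowledge of that problem. We also give a single problem in $\ell^2$ that is hard at every iteration, and lower bounds for the objective values of bounded runs. The proof combines an estimate for a complex delay equation with a Phragm\'en--Lindel\"of argument.

\section{Introduction}

Consider the convex optimization problem
\begin{equation}\label{P}
\inf_{x\in\cH}\{f(x)+g(Lx)\},
\end{equation}
where $L:\cH\to\cG$ is a continuous linear operator between real Hilbert spaces, and $f$ and $g$ are proper, convex and lower semicontinuous. For a fixed penalty parameter $\gamma>0$, the alternating direction method of multipliers (ADMM) can be written in terms of a single state $w\in\cG$. One sweep computes
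\begin{equation}\label{sweep}
\begin{aligned}
z(w)&=\prox_{\gamma^{-1}g}(\gamma^{-1}w),\qquad y(w)=w-\gamma z(w),\\
x(w)&=\argmin_{x\in\cH}\Big\{f(x)+\langle y(w),Lx\rangle+\frac\gamma2\|Lx-z(w)\|^2\Big\},
\end{aligned}
\end{equation}
and returns the \emph{residual}
\begin{equation}\label{G}
G(w)=\gamma\big(z(w)-Lx(w)\big).
\end{equation}
The classical ADMM is the iteration $w^{k+1}=w^k-G(w^k)$, which is the Douglas--Rachford algorithm for the dual problem \cite{gabay,ecb}. If $G(w^*)=0$, its residuals are nonincreasing in norm and satisfy
\begin{equation}\label{classical}
\sum_{k\geq0}\|G(w^k)\|^2\leq\|w^0-w^*\|^2,\qquad\text{hence}\qquad
\|G(w^N)\|\leq\frac{\|w^0-w^*\|}{\sqrt{N+1}}
\end{equation}
(see \cite{davis-yin}).

Bo\c{t} and Csetnek \cite{bc}, building on \cite{alvarez-attouch,bch}, added an inertial term to the ADMM. They proved convergence of the iterates and of the objective values, without rates. Many related schemes have followed, including some that extrapolate along several earlier steps \cite{combettes-glaudin,dong}. The hope behind them is that inertia will speed up the iteration, as it does for smooth minimization. The bound \eqref{classical} can indeed be improved to $O(1/N)$, but this has been achieved by anchoring or by adding correction terms \cite{sabach-shtern,lieder,kim,bot-nguyen}. It is natural to ask whether inertia itself would suffice, given better parameters, adaptive rules or a longer memory.

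The lower bounds known to us do not decide this. The order $N^{-1/2}$ is sharp for the classical iteration \cite{davis-yin,gu-yang,az}, and varying the relaxation parameters does not improve it in normed spaces \cite{contreras-cominetti}. The closest results are those of Golowich et al.\ \cite{gpdo,gpd}, who prove lower bounds of order $N^{-1/2}$ for stationary methods of finite memory in monotone games. For unrestricted methods the right order is $1/N$ \cite{park-ryu,chen-sun}. Poon and Liang \cite{poon-liang} showed that inertia can be harmful when the ADMM trajectory spirals, and negative momentum is known to help in games \cite{gidel}. For smooth minimization, heavy-ball methods with arbitrary predetermined parameters are studied in \cite{ma-zhang}.

In this paper we treat all schemes of the form
$$w^k=w^0-\sum_{j<k}h_{kj}G(w^j).$$
What distinguishes an inertial scheme among them is that the weight $h_{kj}$ of a residual grows with $k$ and is never taken back. We measure the departure from this property by a number $B$, the reversal, and show that the best guarantee after $N$ steps has the order $(N(1+\min\{B,N\}))^{-1/2}$. The case $B=0$ answers the question above in the negative, for any memory and any adaptive rule. The other cases say how much weight must be taken back to obtain a given speed-up.

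Memory is the main difficulty. The planar rotation that is extremal for the classical method can be solved exactly in $O(\sqrt N)$ steps by a scheme with $B=0$ (Remark \ref{rem-plane}). So the polynomial associated with such a scheme may vanish on the spectrum, and it cannot be bounded from below point by point. Instead, we interpolate the recursion by a delay differential equation. This shows that, in a sector around the positive real axis, the polynomial is dominated by an exponential that it matches at one real point. The maximum principle then forces it to be large on average over the spectrum.

Our results concern a fixed penalty parameter and schemes acting on the state $w=y+\gamma z$. They do not cover varying penalties or different extrapolations of $y$ and $z$, and they do not exclude gains under smoothness, strong convexity or error bounds. The constants are not optimized.

Section \ref{sec-prel} collects notation and proves the estimate for delay equations. Section \ref{sec-main} defines the schemes and establishes the lower bound and its sharpness. Section \ref{sec-inf} passes to a single infinite-dimensional problem and to objective values.

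\section{Preliminaries}\label{sec-prel}

We write $\Gamma(\cH)$ for the proper, convex and lower semicontinuous functions on $\cH$, $\delta_S$ for the indicator function of a set $S$, and $\gr Q$ for the graph of an operator $Q$. A map $G$ is \emph{firmly nonexpansive} if
\begin{equation}\label{firm}
\langle G(w)-G(w'),w-w'\rangle\geq\|G(w)-G(w')\|^2\quad\forall w,w'.
\end{equation}
Equivalently, $\id-2G$ is nonexpansive.

Complex numbers are written $\zeta=\xi+i\eta$. If $F$ is holomorphic and not identically zero, then $|F|^2$ and $\log|F|$ are subharmonic. We use the maximum principle in the following form.

\begin{theorem}[{\cite[Theorem 2.3.1]{ransford}}]\label{maxp}
Let $\varphi$ be subharmonic on a domain $\Omega\subseteq\C$. Suppose that $\limsup\varphi\leq0$ at every boundary point of $\Omega$, and also at infinity if $\Omega$ is unbounded. Then $\varphi\leq0$ on $\Omega$.
\end{theorem}

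The next lemma is the key to the lower bound. It allows an arbitrary time-dependent delay. Its first-exit argument is in the style of Razumikhin's method (see \cite[Chapter 5]{hale}).

\begin{lemma}\label{delay}
Let $\mu\in\C$ satisfy $|\mu|=1$ and $|\arg\mu|\leq1/12$, and let $0\leq s\leq1/10$ and $0\leq\beta\leq1/120$. Let $Y:[0,\tau_*]\to\C$ be continuous and piecewise $C^1$ with $Y(0)=1$, and let $d$ be piecewise continuous with $0\leq d(\tau)\leq\tau$. Suppose that, for all but finitely many $\tau$,
$$\Big|Y'(\tau)-\mu\big(e^{-(\mu-s)d(\tau)}Y(\tau-d(\tau))-Y(\tau)\big)\Big|\leq3\beta\max_{[0,\tau]}|Y|.$$
Then $|Y(\tau)|\leq2e^{12\beta\tau}$ for all $\tau\in[0,\tau_*]$.
\end{lemma}

\begin{proof}
Put $\kappa=12\beta\leq1/10$, $\omega=\mu-s+\kappa$ and $Z(\tau)=\frac12e^{-\kappa\tau}Y(\tau)$. Then
\begin{equation}\label{Zeq}
Z'=\mu\big(e^{-\omega d}Z(\tau-d)-Z\big)-\kappa Z+E,\qquad|E(\tau)|\leq\frac\kappa4\max_{[0,\tau]}|Z|.
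\end{equation}
The assumptions give
$$\re\mu\geq1-\tfrac1{288},\qquad\re\omega\geq0.89,\qquad|\omega|\leq1.1,\qquad|\omega-1|\leq0.19.$$

Suppose that $|Z|$ reaches the value $1$, for the first time at $\tau_2$. Let $\tau_1<\tau_2$ be the last earlier time at which $|Z|=1-\frac1{240}$. Set $\delta(\tau)=\min\{d(\tau),1\}$.

On $[0,\tau_2]$, equation \eqref{Zeq} first gives $|Z'|\leq3$. Consequently
$$|e^{-\omega d}Z(\tau-d)-Z|\leq\min\{2,\ 1.1d+3d\}\leq5\delta.$$
Thus
\begin{equation}\label{speed}
|Z'|\leq\min\{3,\ 5(\delta+\kappa)\}\quad\text{on }[0,\tau_2].
\end{equation}

We now estimate the derivative of $a=|Z|$ on $(\tau_1,\tau_2)$, where $a\geq1-\frac1{240}$. The terms $-\kappa Z+E$ contribute at most $-\kappa/4$ to $a'$. For the first term in \eqref{Zeq} there are two cases.

If $d\geq1/30$, its contribution is at most
$$e^{-0.89\delta}-a\re\mu\leq\Big(1-\frac\delta2\Big)-\Big(1-\frac1{240}-\frac1{288}\Big)\leq-\frac\delta4 .$$

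If $d<1/30$, we write the term as
$$\mu(e^{-\omega d}-1)Z+\mu e^{-\omega d}\big(Z(\tau-d)-Z\big).$$
For $0\leq t\leq1/30$ we have $|\mu\omega e^{-\omega t}-1|\leq1/2$. Therefore
$$\re\big(\mu(e^{-\omega d}-1)\big)=-\int_0^d\re(\mu\omega e^{-\omega t})\,dt\leq-\frac d2,$$
and the contribution is at most $-\delta/4+|Z(\tau)-Z(\tau-d)|$.

In both cases,
$$a'(\tau)\leq-\frac{\delta(\tau)+\kappa}4+\int_{\max\{\tau-1/30,\,0\}}^\tau|Z'|.$$
Integrate over $[\tau_1,\tau_2]$ and put $I=\int_{\tau_1}^{\tau_2}(\delta+\kappa)\geq0$. We use the first bound in \eqref{speed} before $\tau_1$ and the second one after $\tau_1$. This gives
$$\frac1{240}\leq-\frac I4+\frac1{30}\int_{\max\{\tau_1-1/30,\,0\}}^{\tau_2}|Z'|
\leq-\frac I4+\frac1{30}\Big(\frac3{30}+5I\Big)\leq\frac1{300},$$
a contradiction. Hence $|Z|<1$ throughout.
\end{proof}

\section{Inertial ADMM with arbitrary memory}\label{sec-main}

\begin{problem}\label{prob}
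Let $\cH$ and $\cG$ be real Hilbert spaces, $f\in\Gamma(\cH)$ and $g\in\Gamma(\cG)$. Let $L:\cH\to\cG$ be linear and continuous, with $\|Lx\|\geq\theta\|x\|$ for some $\theta>0$ and all $x$. Find $(x,v)\in\cH\times\cG$ such that
\begin{equation}\label{kkt}
-L^*v\in\partial f(x)\quad\text{and}\quad v\in\partial g(Lx).
\end{equation}
Such a pair solves \eqref{P} and its Fenchel dual.
\end{problem}

The assumption on $L$, which is hypothesis $(H)$ of \cite{bc}, makes \eqref{sweep} well defined. With $v(w)=y(w)-G(w)$ one has
$$y(w)\in\partial g(z(w))\quad\text{and}\quad-L^*v(w)\in\partial f(x(w)).$$
So $G(w)$ measures the violation of \eqref{kkt}, and every zero of $G$ yields a solution. The map $G$ is firmly nonexpansive \cite{ecb}. Indeed, if $\Delta$ denotes the difference of values at two states, then
$$\langle\Delta G,\Delta w-\Delta G\rangle=\gamma\langle\Delta y,\Delta z\rangle+\gamma\langle-L^*\Delta v,\Delta x\rangle\geq0.$$

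\begin{algorithm}\label{alg}
Choose $\gamma>0$ and $w^0\in\cG$. For every $k\geq1$, choose real numbers $h_{k0},\dots,h_{k,k-1}$ and set
\begin{equation}\label{scheme}
w^k=w^0-\sum_{j<k}h_{kj}G(w^j).
\end{equation}
\end{algorithm}

The coefficients may depend on the problem and on the iterates. The \emph{reversal} of a run up to step $n\geq1$ is
\begin{equation}\label{reversal}
B_n=\min_m\ \max_{1\leq k\leq n}\ \sum_{j<k}|h_{kj}-m_{kj}|,
\end{equation}
where the minimum is taken over all arrays $m$ with
$$0\leq m_{j+1,j}\leq m_{j+2,j}\leq\dots\leq m_{nj}\qquad(0\leq j<n).$$
We put $B_0=0$. The sequence $(B_n)$ is nondecreasing. We call a run \emph{purely inertial} if $B_n=0$ for all $n$. This means that every step $w^{k+1}-w^k$ is formed as a nonnegative combination of $-G(w^0),\dots,-G(w^k)$.

\begin{remark}\label{rem-ex}
(i) Let $\lambda_k\geq0$ and $0\leq b_{ki}\leq a_{ki}$, with no upper bounds. Consider the multi-step inertial scheme
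$$w^k=p^k+\sum_{i=1}^kb_{ki}(p^i-p^{i-1}),\qquad
p^{k+1}=p^k+\sum_{i=1}^ka_{ki}(p^i-p^{i-1})-\lambda_kG(w^k)\qquad(k\geq0).$$
By induction, $p^{k+1}-p^k$ is a nonnegative combination of the vectors $-G(w^j)$, $j\leq k$. The same is then true of
$$w^{k+1}-w^k=\sum_{i=1}^{k+1}b_{k+1,i}(p^i-p^{i-1})+\sum_{i=1}^k(a_{ki}-b_{ki})(p^i-p^{i-1})-\lambda_kG(w^k).$$
So the scheme is purely inertial. It includes Nesterov-type extrapolation ($b=a$) and heavy-ball momentum ($b=0$) of any depth. It also includes any line search or momentum reset that keeps the stated signs.

(ii) The inertial ADMM of \cite{bc} is the case in which $a_{kk}=b_{kk}$ is the only nonzero inertial parameter at step $k$. This is the Douglas--Rachford form derived in the proof of the main theorem of \cite{bc}. To start it at $w^0$, take $y^0=y^1=y(w^0)$ and $z^0=z^1=z(w^0)$. Up to a shift of index, our residual is the vector $y^k-v^k=\gamma(z^k+\bar z^k-Lx^{k+1})$ of that paper.

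(iii) If $h_{kj}=\nu_{k-j}$ and $\nu_l\to\nu\geq0$, then $B_n\leq\sum_{l\geq1}|\nu_l-\nu|$. Hence constant negative momentum in $(-1,0)$ has bounded reversal. So has the optimistic step
$$w^{k+1}=w^k-\lambda G(w^k)-\lambda'\big(G(w^k)-G(w^{k-1})\big),\qquad\lambda\geq0.$$
\end{remark}

Our main result is the following lower bound.

\begin{theorem}\label{main}
Let $K\geq1$ be an integer. There is an instance of Problem \ref{prob} with
$$\cH=\R^{K+1},\qquad\cG=\cH\times\cH,\qquad f=0,\qquad Lx=(x,x),$$
and $g$ the indicator function of a linear subspace, so that $G(0)=0$, and there is a unit vector $w^0\in\cG$, with the following property. For every $\gamma>0$ and every run of Algorithm \ref{alg} from $w^0$,
$$\|G(w^n)\|\geq\frac1{800\sqrt K}\qquad\text{whenever}\qquad(n+1)\big(1+120\min\{B_n,n\}\big)\leq K.$$
In particular, a purely inertial run satisfies this bound for all $n<K$.
\end{theorem}

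To express its sharpness, fix $\gamma>0$ and define
$${\cal R}(N,B)=\inf_{h:\,B_N\leq B}\ \sup\ \min_{0\leq n\leq N}\|G(w^n)\|.$$
The supremum is over all instances of Problem \ref{prob} and all starting points within distance $1$ of a zero of $G$.

\begin{theorem}\label{minimax}
For every integer $N\geq1$ and every $B\geq0$,
$$\frac{10^{-4}}{\sqrt{(N+1)(1+\min\{B,N\})}}\leq{\cal R}(N,B)\leq\frac{\sqrt6}{\sqrt{(N+1)(1+\min\{B,N\})}}.$$
The lower bound remains valid when the coefficients may depend on the instance.
\end{theorem}

We associate with \eqref{scheme} the real polynomials
\begin{equation}\label{W}
W_0=1,\qquad W_k(\zeta)=1+\zeta\sum_{j<k}h_{kj}W_j(\zeta).
\end{equation}
They satisfy $\deg W_k\leq k$ and $W_k(0)=1$. The reversal enters the lower bound only through the next lemma.

\begin{lemma}\label{sector}
Let $B=B_n$, and let $\sigma>0$ satisfy $B\sigma\leq1/4$. Then there is $T\geq0$ such that:
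\begin{enumerate}
\item[(i)] $|W_n(\sigma)e^{-T\sigma}-1|\leq2B\sigma$;
\item[(ii)] $|W_n(\zeta)|\leq4\exp\big(T\re\zeta+12BT|\zeta|^2\big)$ whenever $|\arg\zeta|\leq1/12$, $|\zeta|\geq10\sigma$ and $B|\zeta|\leq1/120$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ attain the minimum in \eqref{reversal}. Set $m_{kk}=0$, $c_{kj}=m_{k+1,j}-m_{kj}\geq0$ and
$$X_k(\zeta)=1+\zeta\sum_{j<k}m_{kj}W_j(\zeta).$$
Then
\begin{equation}\label{XW}
X_{k+1}=X_k+\zeta\sum_{j\leq k}c_{kj}W_j,\qquad|W_k(\zeta)-X_k(\zeta)|\leq|\zeta|\sum_{j<k}|h_{kj}-m_{kj}|\,|W_j(\zeta)|.
\end{equation}

We claim that
$$1=X_0(\sigma)\leq\dots\leq X_n(\sigma)\qquad\text{and}\qquad|W_k(\sigma)-X_k(\sigma)|\leq2B\sigma X_k(\sigma).$$
If the claim holds for the indices $j<k$, then $0<W_j(\sigma)\leq2X_j(\sigma)$ for these indices, and \eqref{XW} gives the claim for $k$. Define
$$t_k=\sigma^{-1}\log X_k(\sigma),\qquad\rho_k=W_k(\sigma)e^{-\sigma t_k},\qquad T=t_n.$$
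Then $0=t_0\leq\dots\leq t_n$ and $|\rho_k-1|\leq2B\sigma\leq1/2$. This proves (i).

Next we interpolate between the polynomials $X_k$. To pass from $X_k$ to $X_{k+1}$, add the terms $c_{kj}\zeta W_j$ one after another, letting each coefficient grow continuously from $0$ to $c_{kj}$. The value at $\sigma$ increases strictly in this process, so we can label the intermediate polynomials $X(t,\cdot)$ by the rule $X(t,\sigma)=e^{\sigma t}$. We obtain a continuous, piecewise smooth family on $[0,T]$ with $X(t_k,\cdot)=X_k$. While the term with index $j$ is being added, we have $t\geq t_j$ and
\begin{equation}\label{interp}
\partial_tX(t,\zeta)=\zeta\,e^{\sigma t}\,\frac{W_j(\zeta)}{W_j(\sigma)}.
\end{equation}

Fix $\zeta$ as in (ii), and put
$$\mu=\zeta/|\zeta|,\qquad s=\sigma/|\zeta|,\qquad\beta=B|\zeta|,\qquad\tau=|\zeta|t,\qquad\tau_j=|\zeta|t_j.$$
Define
$$Y(\tau)=X(t,\zeta)e^{-\zeta t},\qquad V_j=W_j(\zeta)e^{-\zeta t_j},\qquad M_j=\max_{[0,\tau_j]}|Y|.$$
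With $d=\tau-\tau_j$, equation \eqref{interp} becomes
\begin{equation}\label{Yeq}
Y'(\tau)=\mu\Big(e^{-(\mu-s)d}\,\frac{V_j}{\rho_j}-Y(\tau)\Big).
\end{equation}
Since $\re\zeta\geq0$ and $(t_j)$ is nondecreasing, \eqref{XW} gives
$$|V_j-Y(\tau_j)|\leq\beta\max_{i<j}|V_i|\qquad(j\geq1).$$
Starting from $V_0=1$, induction yields $|V_j|\leq2M_j$ and $|V_j-Y(\tau_j)|\leq2\beta M_j$. Moreover, $|\rho_j^{-1}-1|\leq4B\sigma\leq0.4\beta$. Hence
$$\Big|\frac{V_j}{\rho_j}-Y(\tau_j)\Big|\leq3\beta M_j.$$
As $\tau_j=\tau-d$ and $|e^{-(\mu-s)d}|\leq1$, equation \eqref{Yeq} satisfies the hypothesis of Lemma \ref{delay}. It follows that
$$|V_n|\leq2M_n\leq4e^{12\beta|\zeta|T},$$
which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the instance.} Let $Q$ be any orthogonal operator on a Hilbert space $\cH$, and take
\begin{equation}\label{inst}
\cG=\cH\times\cH,\qquad f=0,\qquad Lx=(x,x),\qquad g=\delta_{\gr Q}.
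\end{equation}
For $w=(a,0)$, the sweep \eqref{sweep} gives
\begin{equation}\label{instG}
\gamma z(w)=\tfrac12(a,Qa),\qquad y(w)=\tfrac12(a,-Qa),\qquad\gamma x(w)=\tfrac12Qa,\qquad G(w)=\tfrac12(a-Qa,0).
\end{equation}
So a run started in $\cH\times\{0\}$ stays there. Identifying this subspace with $\cH$, we have $-G=\frac12(Q-\id)$ and $w^k=W_k(-G)w^0$.

Now let $e_0,\dots,e_K$ be the standard basis of $\R^{K+1}$, and set
$$\sigma=\frac1{200\sqrt K},\qquad q=\frac1{1+2\sigma},\qquad r=\sqrt{1-q^2}.$$
Take $w^0=e_0$, and define the orthogonal matrix $Q$ by
$$Qe_0=qe_0+re_1,\qquad Qe_i=e_{i+1}\quad(1\leq i<K),\qquad Qe_K=-re_0+qe_1.$$
By induction,
\begin{equation}\label{orbit}
Q^le_0=q\,Q^{l-1}e_0+re_l\qquad(1\leq l\leq K).
\end{equation}
Therefore $\langle Q^le_0,Q^{l'}e_0\rangle=q^{|l-l'|}$ for $0\leq l,l'\leq K$.

Fix a run and an index $n$ as in the statement. Then $n+1\leq K$. We shall prove that $\|G(w^n)\|\geq\sigma/4$. Write
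$$\zeta W_n(\zeta)=\sum_{l=0}^{n+1}\phi_l(1+2\zeta)^l,\qquad\text{so that}\qquad-G(w^n)=\sum_{l=0}^{n+1}\phi_lQ^le_0.$$

\smallskip\noindent\emph{Step 2: the case $B_n>n$.} Here $K\geq(n+1)^2$, so $(n+1)\sigma\leq1/200$. Differentiating the expansion above at $0$ gives $\sum_ll\phi_l=1/2$. By \eqref{orbit}, the vector
$$u=\frac1r\sum_{l=1}^{n+1}\big(l-q(l-1)\big)e_l$$
satisfies $\langle Q^le_0,u\rangle=l$ for $0\leq l\leq n+1$. Thus $\langle-G(w^n),u\rangle=1/2$. Since $\sigma\leq1-q\leq2\sigma$ and $r^2\geq1-q$, we have $\|u\|^2\leq2(n+1)/\sigma$. Consequently
$$\|G(w^n)\|^2\geq\frac{\sigma}{8(n+1)}\geq\sigma^2.$$

From now on $B:=B_n\leq n$. Then
\begin{equation}\label{KB}
(n+1)(1+120B)\leq K\qquad\text{and}\qquad B\sigma\leq\frac1{2000}.
\end{equation}
Let $T$ be given by Lemma \ref{sector}. In particular, $W_n(\sigma)e^{-T\sigma}\geq0.999$.

\smallskip\noindent\emph{Step 3: the residual as a value of a harmonic function.} Define
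$$F(\zeta)=\frac{\zeta W_n(\zeta)}{(1+2\zeta)^{n+1}},\qquad U(\zeta)=\sum_{l,l'=0}^{n+1}\phi_l\phi_{l'}\re\,(1+2\zeta)^{-|l-l'|}.$$
In the variable $\chi=(1+2\zeta)^{-1}$, the function $F$ is a polynomial. The function $U$ is a harmonic polynomial in $\chi$ that equals $|F|^2$ on $|\chi|=1$. By Theorem \ref{maxp}, $|F|^2\leq U$ for $|\chi|\leq1$. Together with Step 1, this gives
\begin{equation}\label{FU}
|F(\zeta)|^2\leq U(\zeta)\quad(\re\zeta\geq0),\qquad\quad U(\sigma)=\|G(w^n)\|^2.
\end{equation}
In particular, $U(\sigma)\geq F(\sigma)^2>0$. If $T\geq2(n+1)$, then
$$\|G(w^n)\|\geq F(\sigma)\geq0.999\,\sigma\,e^{T\sigma-2(n+1)\sigma}\geq0.999\,\sigma,$$
and we are done. We may therefore assume that
$$T<2(n+1)\qquad\text{and}\qquad\Lambda:=\|G(w^n)\|/\sigma\leq1.$$

Put $\Phi(\zeta)=\sigma^{-1}\zeta W_n(\zeta)e^{-T\zeta}$. Then $\Phi(\sigma)\geq0.999$. By \eqref{FU} and the inequality $\log t\leq t-1$,
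\begin{equation}\label{Phi1}
\log|\Phi(\zeta)|\leq\log\Lambda-\frac12+\frac{U(\zeta)}{2U(\sigma)}+(n+1)\log|1+2\zeta|\qquad(\re\zeta\geq0).
\end{equation}

\smallskip\noindent\emph{Step 4: a domain and a barrier.} Let
$$R=10\sigma,\qquad S(\eta)=\sqrt{R^2+144\eta^2},\qquad\Omega=\{\xi+i\eta:\ 0<\xi<S(\eta)\}.$$
This domain contains $\sigma$. Its boundary consists of the imaginary axis and the hyperbola $\xi=S(\eta)$. On the hyperbola, $\xi\geq R$ and $|\eta|\leq\xi/12$. Define
$$\Theta(\zeta)=|\zeta|^2+2\xi\big(S(\eta)-\xi\big)+1152R^2\log(1+\xi/R).$$
In $\Omega$ we have $S''=144R^2/S^3$, $\xi\leq S$ and $S\geq(R+\xi)/2$. Hence the Laplacian of $\Theta$ satisfies
$$\Delta\Theta=2\xi S''(\eta)-\frac{1152R^2}{(R+\xi)^2}\leq\frac{288R^2}{S(\eta)^2}-\frac{1152R^2}{(R+\xi)^2}\leq0.$$
Furthermore, $\Theta(\zeta)\geq|\zeta|^2$ on $\overline\Omega$, and $\Theta(\sigma)\leq12000\sigma^2$. It follows that
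$$\Psi(\zeta)=\Big(1-\frac\xi R\Big)\Big(\log\Lambda-\frac12\Big)+\frac{U(\zeta)}{2U(\sigma)}+\frac{4\xi}R+2K\Theta(\zeta)$$
is superharmonic in $\Omega$ and continuous on $\overline\Omega$.

\smallskip\noindent\emph{Step 5: comparison.} We check that $\log|\Phi|\leq\Psi$ on $\partial\Omega$. Note that on the hyperbola all four terms of $\Psi$ are nonnegative.

On the imaginary axis,
$$(n+1)\log|1+2\zeta|\leq2(n+1)|\zeta|^2\leq2K|\zeta|^2,$$
so the inequality follows from \eqref{Phi1}.

On the part of the hyperbola where $B|\zeta|>1/120$, condition \eqref{KB} gives
$$(n+1)\log|1+2\zeta|\leq2(n+1)|\zeta|\leq240(n+1)B|\zeta|^2\leq2K|\zeta|^2,$$
and \eqref{Phi1} applies again.

On the rest of the hyperbola we use Lemma \ref{sector}(ii). Here $4|\zeta|/\sigma\leq41\xi/R$, and $\log(41t)\leq4t$ for $t\geq1$. Since $T<2(n+1)$,
$$\log|\Phi(\zeta)|\leq\log\frac{4|\zeta|}\sigma+24(n+1)B|\zeta|^2\leq\frac{4\xi}R+2K|\zeta|^2\leq\Psi(\zeta).$$

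Finally, as $|\zeta|\to\infty$ in $\Omega$, the function $\log|\Phi|$ grows at most logarithmically, whereas $\Psi\geq\log\Lambda-\frac12+2K|\zeta|^2$. So Theorem \ref{maxp} applies to $\log|\Phi|-\Psi$. Evaluating at $\sigma$, where $2K\Theta(\sigma)\leq0.6$, we obtain
$$\log0.999\leq0.9\Big(\log\Lambda-\frac12\Big)+0.5+0.4+0.6=0.9\log\Lambda+1.05.$$
Hence $\log\Lambda\geq-1.17$, and $\Lambda>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Write $\bar B=\min\{B,N\}$. For the lower bound, apply Theorem \ref{main} with
$$K=\lceil(N+1)(1+120\bar B)\rceil\leq120(N+1)(1+\bar B),$$
and note that $800\sqrt{120}<10^4$. The instance does not depend on the coefficients, which proves the last assertion as well.

For the upper bound we use Halpern's iteration, restarted every $P=\min\{\lfloor B\rfloor+1,N\}$ steps. Such restarts have been used to obtain linear rates \cite{diakonikolas,park-ryu}, and the first estimate below is the known one-cycle estimate \cite{lieder,diakonikolas}. For $k\in\{0,P,2P,\dots\}$ and $0\leq i<P$, let
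\begin{equation}\label{halpern}
w^{k+i+1}=\frac1{i+2}\,w^k+\frac{i+1}{i+2}\big(w^{k+i}-2G(w^{k+i})\big).
\end{equation}
Within one cycle, put $G_i=G(w^{k+i})$ and $D_i=w^k-w^{k+i}$. By induction,
$$D_i=\sum_{j<i}\frac{2(j+1)}{i+1}G_j.$$
These weights are nonnegative and sum to $i$. The weights from completed cycles never change again. Taking them as the array $m$ in \eqref{reversal}, with zeros for the unfinished cycle, shows that $B_N\leq P-1\leq B$.

From \eqref{halpern},
$$w^{k+i+1}-w^{k+i}=\frac{D_{i+1}}{i+1}-2G_i=\frac{D_i-2(i+1)G_i}{i+2}.$$
In \eqref{firm}, pair the first expression with $G_{i+1}$ and the second with $G_i$. This gives
$$\frac{\langle G_{i+1},D_{i+1}\rangle-(i+1)\|G_{i+1}\|^2}{i+1}\geq\frac{\langle G_i,D_i\rangle-i\|G_i\|^2}{i+2}.$$
The right-hand side vanishes for $i=0$. Therefore $\|D_i\|\geq i\|G_i\|$ for all $i\leq P$.

Let $G(w^*)=0$ and $A_i=\|w^k-w^*\|^2-\|w^{k+i}-w^*\|^2$. Expand the squared distance from the convex combination \eqref{halpern} to $w^*$, and use that $\id-2G$ is nonexpansive. For $1\leq i\leq P$ we get
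$$(i+1)A_i\geq iA_{i-1}+\frac{i+1}i\|D_i\|^2\geq iA_{i-1}+i(i+1)\|G_i\|^2.$$
Summation gives
$$A_P\geq\frac{P(P+2)}3\min_{1\leq i\leq P}\|G_i\|^2.$$
By step $N$, the number of completed cycles is $\lfloor N/P\rfloor\geq(N+1)/(2P)$. Since $P+2\geq1+\bar B$, summing over these cycles yields
$$\|w^0-w^*\|^2\geq\frac{(N+1)(1+\bar B)}6\min_{n\leq N}\|G(w^n)\|^2,$$
which is the upper bound.
\end{proof}

\begin{remark}
For $P=1$, scheme \eqref{halpern} is the classical ADMM, which is therefore optimal up to an absolute constant among all purely inertial schemes. At the other extreme, suppose that a scheme with fixed coefficients guarantees $\|G(w^N)\|\leq C\|w^0-w^*\|/(N+1)$. Then Theorem \ref{minimax} forces
$$1+B_N\geq10^{-8}C^{-2}(N+1).$$
By \eqref{instG}, the same lower bounds hold for schemes built on the Krasnosel'ski\u{\i}--Mann iteration for $Q$. They also hold for schemes built on the proximal point algorithm, since $\frac12(\id+Q)$ is the resolvent of a maximally monotone operator.
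\end{remark}

\begin{remark}\label{rem-plane}
The planar example that is extremal for the classical method \cite{gu-yang,az} cannot prove Theorem \ref{main}. Let $Q$ be the rotation of $\R^2$ by an angle $2\vartheta\in(0,\pi)$. Each classical step turns the residual by $\vartheta$. After $n=\lfloor\pi/\vartheta\rfloor+1$ such steps, the vectors $G(w^0),\dots,G(w^n)$ positively span the plane. One further purely inertial step then reaches the solution exactly. For the extremal angle $\vartheta\approx N^{-1/2}$, this takes $O(\sqrt N)$ steps.
\end{remark}

\section{A single problem in infinite dimensions}\label{sec-inf}

The instance in Theorem \ref{main} depends on $K$. In the Hilbert space setting of \cite{bc}, one instance serves for all iterations and all schemes.

\begin{theorem}\label{infinite}
Let $(\varepsilon_k)_{k\geq1}$ be positive and nonincreasing, with $\sum_k\varepsilon_k^2<+\infty$. Then there are an instance of the form \eqref{inst} with $\cH=\ell^2$ and a point $w^0$ such that, for every $\gamma>0$, every run of Algorithm \ref{alg} from $w^0$ and every $n\geq0$,
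$$\|G(w^n)\|\geq\varepsilon_{K_n},\qquad\text{where}\quad K_n=\big\lceil(n+1)(1+120\min\{B_n,n\})\big\rceil.$$
In particular, every purely inertial run satisfies $\|G(w^n)\|\geq\varepsilon_{n+1}$ for all $n$.
\end{theorem}

\begin{proof}
For $j\geq0$, let $Q_j$ be the matrix constructed in the proof of Theorem \ref{main} for $K=2^{j+1}$. Let $Q=\bigoplus_jQ_j$. Take $w^0=(a,0)$, where the $j$-th block of $a$ is
$$800\cdot2^{(j+1)/2}\,\varepsilon_{2^j}\,e_0.$$
By Cauchy's condensation test, $a\in\ell^2$.

The $j$-th block of any run is a multiple of a run for $Q_j$ with the same coefficients. Given $n$, choose $j$ with $2^j\leq K_n<2^{j+1}$. By Theorem \ref{main}, the $j$-th block of $G(w^n)$ has norm at least $\varepsilon_{2^j}\geq\varepsilon_{K_n}$.
\end{proof}

\begin{remark}
By \eqref{classical}, square summability cannot be dropped. Thus a positive nonincreasing sequence bounds the residuals of all purely inertial runs from below, on some instance and starting point for which $G$ has a zero, if and only if it is square summable.
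\end{remark}

Finally, we turn to objective values. Following a device of Davis and Yin \cite{davis-yin}, we replace the indicator function by a distance function. The new function $g$ is continuous, so the Attouch--Br\'ezis condition assumed in \cite{bc} holds in infinite dimensions as well.

\begin{corollary}
In Theorem \ref{main} or Theorem \ref{infinite}, replace $g$ by the Lipschitz function $\varrho\dist(\cdot,\gr Q)$, where $\varrho>0$. Then \eqref{P} has optimal value $0$. If a run satisfies $\|w^k\|\leq\varrho$ for all $k\leq n$, then the lower bound for $\|G(w^n)\|$ in that theorem remains valid under the same conditions, and
$$f(x(w^n))+g(Lx(w^n))=\frac{\varrho}{\sqrt2\,\gamma}\,\|G(w^n)\|.$$
\end{corollary}

\begin{proof}
If $\|w\|\leq\varrho$, then $\dist(\gamma^{-1}w,\gr Q)\leq\varrho/\gamma$. In that case $\prox_{\gamma^{-1}g}(\gamma^{-1}w)$ is the projection of $\gamma^{-1}w$ onto $\gr Q$. The sweeps up to step $n$ therefore coincide with those for the indicator function.

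Write $w^n=(a,0)$. By \eqref{instG}, $x(w^n)=Qa/(2\gamma)$. Since $\dist((x,x),\gr Q)=\|x-Qx\|/\sqrt2$, the objective value equals
$$\frac{\varrho}{2\sqrt2\,\gamma}\|a-Qa\|=\frac{\varrho}{\sqrt2\,\gamma}\|G(w^n)\|,$$
as claimed.
\end{proof}

\end{document}
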